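# Fictitious play approach to solution of monotone non-zero sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fictitious play is studied in monotone games whose costs are three times continuously differentiable and have positive definite Hessians in the player's own variable. Brown's rule can fail in this class, even for two players and under strong monotonicity. We construct another weighting of past play, fixed in advance, which works in every such game on compact convex sets. Actual play approaches the equilibrium set, and its Nikaido–Isoda gap in round $t$ is $O(t^{-2}\log t)$. Weights tuned to the constants of the game give $O(t^{-2})$, the optimal order for deterministic methods in high dimension. The results extend to non-convex games that belong to this class after unknown changes of the players' variables.

**Keywords:** Non-zero sum game, monotone game, fictitious play, tracing procedure, rate of convergence.

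## 1 Introduction

Consider $m$ players. Player $i$ chooses $x_i$ from a closed convex set $X_i$ in a Euclidean space and pays $f_i(x_i,x_{-i})$, a function strongly convex in $x_i$. Put $\Omega=X_1\times\dots\times X_m$. A *belief* is a finitely supported probability measure $\pi$ on $\Omega$. The *reply* $Y(\pi)$ has components

$$Y_i(\pi)=\operatorname{argmin}\Big\{\int f_i(z_i,x_{-i})\,d\pi(x)\ \Big|\ z_i\in X_i\Big\}.\tag{1}$$

A Nash equilibrium is a point with $x^*=Y(\delta_{x^*})$, where $\delta_x$ is the unit mass at $x$. Fictitious play is the process

$$x^{t+1}=Y\Big(\sum_{s=1}^{t}\lambda_{ts}\,\delta_{x^s}\Big),\qquad \lambda_{ts}\ge0,\quad\sum_s\lambda_{ts}=1.\tag{2}$$

Each player needs only his own cost and the past moves of the others.

Brown 1951 proposed the weights $\lambda_{ts}=1/t$. Robinson 1951 proved convergence for zero-sum matrix games, Monderer and Shapley 1996 proved it for games with identical interests, and Shapley 1964 found a cycling example. Antipin 2003 reviews fictitious play among the methods for zero-sum games, and turns to gradients in order to reach a non-zero sum class comparable to convex programming. The property behind his proofs, and behind those of Rosen 1965, is monotonicity of the operator $(\nabla_1f_1,\dots,\nabla_mf_m)$. We ask whether process (2) can also solve monotone games.

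Continuous-time best-response dynamics converge in convex-concave zero-sum games, Hofbauer and Sorin 2006, and in monotone population games, where costs are linear in the player's own strategy, Hofbauer and Sandholm 2009. Parise and Ozdaglar 2019 give sufficient conditions for network games. In general strongly monotone games these dynamics can have an attracting periodic orbit: see Theorem 9.5 of *Continuous Best-Response Dynamics in Concave Games* 2026.

An indirect route goes through correlated equilibria. Replies to calibrated forecasts approach them in empirical frequency, Foster and Vohra 1997, and in strictly monotone games they reduce to the Nash equilibrium, Ui 2008. Such forecasts can be made by randomizing among averages of past outcomes, Peng 2025. The resulting bounds on the number of rounds are exponential in the dimension or in a power of the inverse accuracy. To our knowledge, no deterministic rule of the form (2) was known to converge on Rosen's class.

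We prove the following for monotone games with positive definite own Hessians, under the smoothness conditions of Section 2. On compact sets these conditions hold for all $C^3$ costs.

- Brown's weights can fail, and so can geometric discounting (Theorem 1).
- Weights that favour both the first observation and the recent ones give a gap $O(t^{-2})$ for actual play, provided an equilibrium exists (Theorem 2). They depend on the constants of the game. The bound is polynomial in those constants and does not otherwise involve the dimension.
- In high dimension no deterministic method using replies or gradients has a better order (Theorem 3).
- **One array of weights, independent of the game, gives a gap $O(t^{-2}\log t)$ in every such game on compact sets (Theorem 4).**
- Unconstrained games that become monotone after unknown smooth, non-degenerate changes of the players' variables can be solved at nearly the same rate from partial gradients alone (Theorem 5).

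Thus fictitious play attains the order of the anchored gradient methods of Yoon and Ryu 2021 and Cai and Zheng 2023, although the players never modify their costs.

Several ingredients are borrowed. Mixing a prior with current play is the tracing procedure of Harsanyi 1975. The decay of the prior follows Halpern 1967, and the prediction half-step follows Popov 1980. Our Lyapunov function is modelled on the gap-function descent of Fukushima 1992 and von Heusinger and Kanzow 2009. The difficulty is that a reply acts like a gradient step in an unknown metric which moves with the play, and this motion can cause cycling. We show that along the tracing path it can be kept smaller than the damping supplied by the prior.

Our numerical constants are large, and we have not tried to reduce them. When the equilibrium is not unique, we prove convergence to the equilibrium set only. We do not know whether the bound on third derivatives is necessary.

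## 2 Discussion of the problem

Following Nikaido and Isoda 1955, introduce the normalized function and its derivatives

$$\Phi(v,w)=\sum_if_i(w_i,v_{-i}),\qquad G=\nabla_w\Phi,\qquad H=\partial_wG,\qquad B=\partial_vG.$$

The matrix $H(v,w)$ is symmetric. The operator of the game is $F(v)=G(v,v)$. Write $G(\pi,w)=\int G(v,w)\,d\pi(v)$, and let $N(w)$ be the normal cone of $\Omega$ at $w$. Then $y=Y(\pi)$ means that $-G(\pi,y)\in N(y)$.

We assume that $\Phi$ is continuous, that $G$ is continuously differentiable near $\Omega\times\Omega$, and that the following hold on $\Omega$.

**(A1)** $\langle F(v)-F(w),v-w\rangle\ge0$.

**(A2)** $I\preceq H(v,w)\preceq LI$ and $\|B(v,w)\|\le L$.

**(A3)** Between the points $(v,w)$ and $(v',w')$, each of $H$ and $B$ changes in norm by at most $M(|v-v'|+|w-w'|)$.

The lower bound $I$ is a normalization, because multiplying all costs by a positive number does not change the replies. After this scaling, (A2) and (A3) hold whenever $\Omega$ is compact and the costs are $C^3$ with positive definite own Hessians. Some strict convexity is needed for actual play to converge, as matching pennies shows. Sections 3 and 4 apply to any $\Phi$ satisfying these conditions, whether or not it comes from a game.

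Antipin 2003 derives (A1) from the inequality

$$\Phi(w,w)-\Phi(w,v)-\Phi(v,w)+\Phi(v,v)\ge0.$$

For two players, with $h=f_1+f_2$, its left side is $h(w_1,w_2)+h(v_1,v_2)-h(v_1,w_2)-h(w_1,v_2)$. This expression changes sign when $v_2$ and $w_2$ are exchanged, so it must vanish. Hence $h$ is separable, and the game is zero-sum up to terms that do not affect replies. We therefore work with (A1) itself.

Accuracy is measured by the gap and the residual

$$V(v)=\Phi(v,v)-\min_{w\in\Omega}\Phi(v,w),\qquad r(v)=\min_{\xi\in N(v)}|F(v)+\xi|.$$

The gap is the total amount that the players can gain by unilateral deviations. It is lower semicontinuous and vanishes exactly at equilibria. For $\xi\in N(v)$, strong convexity gives $\Phi(v,w)\ge\Phi(v,v)+\langle F(v)+\xi,w-v\rangle+\frac12|w-v|^2$. Therefore

$$0\le V(v)\le\tfrac12r(v)^2.\tag{3}$$

The usual forms of fictitious play update the belief recursively:

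$$\pi^0=\delta_a,\qquad \pi^{n+1}=(1-\beta_n)\pi^n+\beta_n\delta_{Y(\pi^n)}.\tag{4}$$

Brown's rule is $\beta_n=1/(n+2)$. A heavy first observation corresponds to $\beta_n=1/(n+K)$, and geometric discounting to constant $\beta_n$. One game defeats all these rules.

**Theorem 1.** *There is a two-person game on a product of unit discs, with analytic costs, positive definite own Hessians, strongly monotone $F$ and equilibrium at the origin, that has the following property. For all $a$ in a non-empty open set and all sequences $\beta_n\in[0,1/2]$, each player's reply in (4) and the mean of each marginal of $\pi^n$ have norm at least $1/5$ for every $n$.*

**Proof.** Let $J$ be rotation of the plane through a right angle. For $|z|\le1$ put

$$A(z)=(3-|z|^2)I-\tfrac12(z+Jz)(z+Jz)^\top,\qquad g(z)=Jz+\big(\tfrac1{200}+|z|^4\big)z.$$

Then $I\preceq A\preceq3I$. For a small $\eta>0$ define

$$P=\tfrac12\langle A(x_2)^{-1}(x_1-x_2),x_1-x_2\rangle,\qquad f_1=P+\eta\langle g(x_2),x_1\rangle,\qquad f_2=P.$$

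Let dots denote differentiation in the direction $(h+k,h)$, and put $w=A^{-1}(x_1-x_2)$. We have $\|\dot A\|\le4|h|$ and $\ddot A\preceq-2|h|^2I$. Hence

$$\ddot P=\langle A^{-1}(k-\dot Aw),k-\dot Aw\rangle-\tfrac12\langle\ddot Aw,w\rangle\ge\tfrac13|k-\dot Aw|^2+\tfrac1{16}|\dot Aw|^2\ge\tfrac1{19}|k|^2.$$

In particular, both own Hessians are at least $I/19$. Since $F=\nabla P+\eta(g(x_2),0)$ and $\|Dg\|\le7$, the quadratic form of $DF$ is at least

$$\tfrac1{19}|k|^2+\tfrac\eta{200}|h|^2-7\eta|h||k|.$$

This is positive definite for small $\eta$. Also $F(0)=0$.

For a belief $\pi$, let $b_1,b_2$ be the means of its marginals, let $S_1,S_2$ be their variances (mean squared distances from the mean), and put $c=(b_1+b_2)/2$. We show that (4) preserves the conditions

$$\tfrac14\le|c|\le\tfrac12,\qquad|b_1-b_2|\le\eta,\qquad S_1,S_2\le9\eta^2.\tag{5}$$

All constants in the $O$-terms below are absolute.

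Up to errors $O(|x_1-c|^2+|x_2-c|^2)$, the gradients $\nabla_1P$ and $-\nabla_2P$ both equal $A(c)^{-1}(x_1-x_2)$. Put $\ell=A(c)g(c)$, so that $|\ell|\le1.6$. Under (5), the expected costs of the two players have gradients $O(\eta^2)$ at $b_2-\eta\ell$ and at $b_1$, respectively. By strong convexity the replies are

$$y_1=b_2-\eta\ell+O(\eta^2),\qquad y_2=b_1+O(\eta^2).$$

Thus $|y_i-b_i|\le3\eta$. After a step with weight $\beta\le1/2$,

$$S_i^+\le(1-\beta)S_i+\beta|y_i-b_i|^2\le9\eta^2,$$

$$|b_1^+-b_2^+|\le(1-2\beta)\eta+\beta\big(1.6\eta+O(\eta^2)\big)\le\eta.$$

Moreover $c^+=c-\beta\eta\ell/2+O(\beta\eta^2)$, so $|c^+|^2=|c|^2-\beta\eta(\langle\ell,c\rangle+O(\eta))$. With $\varrho=|c|^2$,

$$\langle\ell,c\rangle=\varrho\Big[\big(\tfrac1{200}+\varrho^2\big)\big(3-\tfrac32\varrho\big)-\tfrac\varrho2\Big].$$

This is negative at $|c|=1/4$ and positive at $|c|=1/2$. For small $\eta$, therefore, $|c|$ cannot decrease in a fixed neighbourhood of the inner circle, and cannot increase in a fixed neighbourhood of the outer one. Elsewhere a step is too short to leave the annulus. So (5) is preserved.

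Conditions (5) hold for $\delta_a$ on a non-empty open set of points $a$, and for small $\eta$ they imply $|b_i|,|y_i|\ge1/5$. ∎

## 3 Fictitious play game methods

Fix a prior $a\in\Omega$. If every player assigns probability $\theta\in(0,1]$ to the event that the others play $a$, the operator of the game becomes

$$F^\theta(v)=\theta G(a,v)+(1-\theta)F(v).$$

It is continuous and strongly monotone with modulus $\theta$. Hence there is a unique $v_\theta\in\Omega$ with $-F^\theta(v_\theta)\in N(v_\theta)$; see Facchinei and Pang 2003, Theorem 2.3.3. These points form the tracing path. Strong monotonicity also gives

$$|y-v_\theta|\le|F^\theta(y)+\xi|/\theta\qquad\forall y\in\Omega,\ \xi\in N(y).\tag{6}$$

Apply (6) at $y=a$, where $F^\theta(a)=F(a)$, and at an equilibrium $y=v^*$ with $\xi=-F(v^*)$. This yields

$$|a-v_\theta|\le r(a)/\theta,\qquad|v^*-v_\theta|\le L|a-v^*|.\tag{7}$$

The method has parameters $\alpha\in(0,1/8]$ and $K\ge1$, and uses $\theta_n=K/(K+n)$. It starts with $\pi^0=\delta_a$, $y^0=Y(\pi^0)$ and $\nu^0=\bar\nu^0=\delta_{y^0}$. Each round $n\ge1$ has two half-steps.

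*In the first half-step the players predict and reply:*

$$\bar\nu^n=(1-\alpha)\nu^{n-1}+\alpha\delta_{y^{n-1}},\qquad\pi^n=\theta_n\delta_a+(1-\theta_n)\bar\nu^n,\qquad y^n=Y(\pi^n).\tag{8}$$

*In the second half-step they record what was played:*

$$\nu^n=\frac{\nu^{n-1}+\alpha\delta_{y^n}}{1+\alpha}.\tag{9}$$

This is a process of the form (2). We also allow an error $\zeta^n$ in the reply, requiring only that $y^n\in\Omega$ and

$$\xi^n:=-G(\pi^n,y^n)-\zeta^n\in N(y^n).\tag{10}$$

Let $u^n$ and $S_n$ be the mean and variance of $\nu^n$. Put $p^n=y^n-u^n$ and $d^n=p^n-p^{n-1}$, with $d^0=0$. From (9),

$$u^{n+1}-u^n=\alpha p^{n+1},\quad y^{n+1}-u^n=(1+\alpha)p^{n+1},\quad S_{n+1}=\frac{S_n}{1+\alpha}+\alpha|p^{n+1}|^2.\tag{11}$$

The means of $\bar\nu^{n+1}$ and $\bar\nu^n$ are $u^n+\alpha p^n$ and $u^n-\alpha d^n$. Since $\alpha\delta_{y^n}\le(1+\alpha)\nu^n$ and $\nu^{n-1}\le(1+\alpha)\nu^n$, we have the inequalities between measures

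$$\bar\nu^{n+1}\le2\nu^n,\qquad\bar\nu^n\le3\nu^n.\tag{12}$$

Write $F_n=F^{\theta_n}$ and

$$H_n=\theta_nH(a,u^n)+(1-\theta_n)H(u^n,u^n),\qquad B_n=(1-\theta_n)B(u^n,u^n).$$

In (10), expand $G(a,y^n)$ about $(a,u^n)$ and the remaining terms $G(v,y^n)$ about $(u^n,u^n)$. By (A3) and (12),

$$\xi^n=-F_n(u^n)-H_np^n+\alpha B_nd^n-q^n-\zeta^n,\qquad|q^n|\le M(3S_n+|p^n|^2).\tag{13}$$

Put $s_n=\langle\xi^n,p^n\rangle$, which is non-negative because $u^n\in\Omega$. Our Lyapunov function is

$$W_n=s_n+\tfrac12\langle H_np^n,p^n\rangle-\alpha\langle B_nd^n,p^n\rangle+\tfrac14|d^n|^2.$$

For $\alpha\le1/(8L)$ it satisfies

$$\tfrac7{16}|p^n|^2+\tfrac3{16}|d^n|^2\le W_n\le s_n+L|p^n|^2+|d^n|^2.\tag{14}$$

In the next two proofs we omit the index $n$ from vectors, scalars and measures, and mark the index $n+1$ by a plus sign.

**Lemma 1.** *Let $\alpha\le1/(8L)$ and $\gamma_n=\alpha\theta_{n+1}/(2L)$. Then*

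$$W_{n+1}\le(1-\gamma_n)W_n+\tfrac12\|H_{n+1}-H_n\|\,|p^{n+1}|^2+E_n|p^{n+1}|,\tag{15}$$

*where $E_n=|F_{n+1}(u^n)-F_n(u^n)|+|q^n|+|q^{n+1}|+|\zeta^n|+|\zeta^{n+1}|$.*

**Proof.** Since $\xi\in N(y)$, identity (11) gives

$$\langle\xi,p^+\rangle=\frac{\langle\xi,y^+-u\rangle}{1+\alpha}\le\frac s{1+\alpha}.$$

Strong monotonicity and (11) give $\langle F_{n+1}(u^+)-F_{n+1}(u),p^+\rangle\ge\alpha\theta_+|p^+|^2$. Substitute (13) for the difference in $s_+=\langle\xi,p^+\rangle+\langle\xi^+-\xi,p^+\rangle$. We obtain

$$s_+\le\frac s{1+\alpha}-\alpha\theta_+|p^+|^2+\langle H_np-H_{n+1}p^+,p^+\rangle+\alpha\langle B_{n+1}d^+-B_nd,p^+\rangle+E|p^+|.$$

Insert this into $W_+$, where the term containing $B_{n+1}$ cancels. Then use

$$\langle H_np,p^+\rangle\le\tfrac12\langle H_np,p\rangle+\tfrac12\langle H_np^+,p^+\rangle-\tfrac12|d^+|^2,$$

$$-\alpha\langle B_nd,p^+\rangle\le-\alpha\langle B_nd,p\rangle+\tfrac1{16}(|d|^2+|d^+|^2).$$

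The result is

$$W_+\le W-\Big[\frac{\alpha s}{1+\alpha}+\alpha\theta_+|p^+|^2+\tfrac18|d|^2+\tfrac18|d^+|^2\Big]+\tfrac12\|H_{n+1}-H_n\||p^+|^2+E|p^+|.$$

By (14), $W\le s+2L|p^+|^2+2L|d^+|^2+|d|^2$. Since $\gamma\le\alpha/(1+\alpha)$ and $2L\gamma=\alpha\theta_+\le1/8$, the bracket is at least $\gamma W$. ∎

The errors caused by the moving metric are cubic in $p$, while the damping in (15) is of order $\theta|p|^2$. We must therefore keep $|p|$ below a small multiple of $\theta$.

**Lemma 2.** *Suppose that $|a-v_\theta|\le R$ for all $\theta\in(0,1]$ and that $r(a)\le r_0\le\infty$. Put $e_n=\min\{R\theta_n,r_0\}$, and let*

$$\alpha\le\frac1{8L},\qquad K\ge\frac{2\cdot10^6L^3(1+MR)}{\alpha^2}.\tag{16}$$

*If $|\zeta^j|\le\theta_je_j/K$ for all $j\le n$, then $|y^n-a|\le2R$ and $r(y^n)\le3Le_n$.*

**Proof.** Set

$$\tau=\frac{500L^2}{\alpha K}\le\frac\alpha{4000L(1+MR)},\qquad\rho_n=\tau e_n.$$

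We prove by induction that

$$W_n\le\rho_n^2/4,\qquad S_n\le3\rho_n^2.\tag{17}$$

Initially $W_0=S_0=0$. Suppose that (17) holds in round $n$.

*Consequences of (17).* By (12) and (14),

$$|p|\le\rho,\qquad|d|\le2\rho,\qquad\int|v-y|\,d\bar\nu(v)\le\sqrt{3S}+|p|\le4\rho.$$

Hence (10) gives $|F_n(y)+\xi|\le4L\rho+|\zeta|\le e$. By (6), $|y-v_\theta|\le e/\theta$. By (7) and the choice of $R$, also $|a-v_\theta|\le e/\theta$. Therefore

$$|y-a|\le2e/\theta\le2R,\qquad r(y)\le|F_n(y)+\xi|+\theta L|y-a|\le3Le.$$

So (17) implies both assertions of the lemma.

*A rough bound on the next reply.* We have $\theta-\theta_+=\theta\theta_+/K$ and $\theta\le2\theta_+$. Put $\Delta=3L\theta_+e/K$. Both $|u-a|$ and $\int|v-a|\,d\bar\nu$ are at most $3e/\theta$. Consequently

$$|F_{n+1}(u)-F_n(u)|\le\Delta,\quad(\theta-\theta_+)|G(\bar\nu,y)-G(a,y)|\le\Delta,\quad|\zeta|+|\zeta^+|\le\Delta.\tag{18}$$

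Expand $G(\cdot,y)$ about $u$ and use (12):

$$|G(\bar\nu^+,y)-G(\bar\nu,y)|\le\alpha L(|p|+|d|)+\tfrac52MS\le\tfrac38\rho+8M\rho^2.$$

The operator $G(\pi^+,\cdot)+N$ is strongly monotone with modulus 1. Thus

$$|y^+-y|\le|G(\pi^+,y)-G(\pi,y)|+|\zeta|+|\zeta^+|\le\tfrac38\rho+8M\rho^2+2\Delta\le\rho.$$

The last step uses $M\rho\le MR\tau\le1/4000$ and $\Delta=3\alpha\theta_+\rho/(500L)$. By (11), $|p^+|\le2\rho$ and $S_+\le\frac72\rho^2$.

*The errors in (15).* From (13), $|q|+|q^+|\le25M\rho^2$. With (18) this gives $E\le2\Delta+25M\rho^2$. Also

$$\|H_{n+1}-H_n\|\le2M\alpha|p^+|+(\theta-\theta_+)L\le\tfrac12M\rho+L\theta_+/K.$$

Since $\rho\le2\tau R\theta_+$, the last two terms of (15) sum to at most

$$51M\rho^3+\frac{2L\theta_+\rho^2}K+4\Delta\rho\le\theta_+\rho^2\Big(102MR\tau+\frac{13L}{K\tau}\Big)\le\frac{\alpha\theta_+\rho^2}{16L}=\frac{\gamma\rho^2}8.$$

*Completion of the induction.* Lemma 1 now gives $W_+\le(1-\gamma/2)\rho^2/4$. On the other hand, $\rho_+\ge(\theta_+/\theta)\rho=(1-\theta_+/K)\rho$ and $K\ge8L/\alpha$. Hence

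$$\rho_+^2\ge(1-2\theta_+/K)\rho^2\ge(1-\gamma/2)\rho^2,$$

and $W_+\le\rho_+^2/4$. In particular $|p^+|\le\rho$. Then (11) yields

$$S_+\le3\rho^2\Big(\frac1{1+\alpha}+\frac\alpha3\Big)\le3\rho^2(1-\alpha/2)\le3\rho_+^2.$$

This is (17) in round $n+1$. ∎

**Theorem 2.** *Suppose that (A1)–(A3) hold and that an equilibrium $v^*$ satisfies $|a-v^*|\le D$. Put*

$$R=2LD,\qquad\alpha=1/(8L),\qquad K=2\cdot10^8L^5(1+MR).$$

*Then the plays of process (8), (9) are bounded, approach the equilibrium set, and satisfy*

$$r(y^n)\le\frac{6L^2DK}{K+n},\qquad V(y^n)\le\frac{18L^4D^2K^2}{(K+n)^2}.\tag{19}$$

*The same holds for inexact replies with $|\zeta^n|\le R\theta_n^2/K$.*

**Proof.** By (7), $|a-v_\theta|\le(1+L)D\le R$. Lemma 2 with $r_0=\infty$, together with (3), gives boundedness and (19). By lower semicontinuity of $V$, every cluster point is an equilibrium. ∎

If $F$ is strongly monotone with modulus $\mu$, then $|y^n-v^*|\le r(y^n)/\mu$. The bound $D$ is therefore halved after $\lceil12L^2K/\mu\rceil$ rounds. Restarting with the last play as the prior gives geometric convergence.

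The order in (19) cannot be improved. The following proof is the standard shift construction for fixed point problems (see Park and Ryu 2022), written for games.

**Theorem 3.** *Let $n\ge1$, $D>0$ and $X_1=X_2=\mathbb R^{2n+2}$. Consider a deterministic method that asks for at most $n$ replies $Y(\pi)$ or values $F(v)$ and returns a point $\hat v$. There is a game satisfying (A1)–(A3) with $L=1$, $M=0$ and an equilibrium of norm $D$, for which $V(\hat v)\ge D^2/(2(n+1)^2)$.*

**Proof.** Put $k=n+1$ and $c=D/\sqrt{2k}$. Given orthonormal vectors $h_1,\dots,h_k$, define $Qh_j=h_{j+1}$ for $j<k$, $Qh_k=-h_1$, and $Q=0$ on their orthogonal complement. Let

$$T(z)=Qz+2ch_1,\qquad f_1=\tfrac12|x_1-T(x_2)|^2,\qquad f_2=\tfrac12|x_2-x_1|^2.$$

Here $H=I$ and $\|B\|=1$, so (A1)–(A3) hold. The point $x_1=x_2=c\sum_jh_j$ is an equilibrium of norm $D$.

We may assume that exactly $n$ queries are made. Let $b_j$ be the second component of the $j$th query point, or of the mean of the $j$th belief. Let $b_k$ be the second component of the output. Once $b_j$ is known, choose $h_j$ orthogonal to $b_1,\dots,b_j,h_1,\dots,h_{j-1}$. The answer to the $j$th query is determined by

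$$T(b_j)=2ch_1+\sum_{i<j}\langle b_j,h_i\rangle h_{i+1},$$

which later choices do not alter.

Since $b_k\perp h_k$, we have $\langle T(b_k)-b_k,\sum_jh_j\rangle=2c$. Therefore

$$V(\hat v)=f_1(\hat v)+f_2(\hat v)\ge\tfrac14|T(b_k)-b_k|^2\ge c^2/k=D^2/(2k^2).\qquad∎$$

## 4 Fictitious play game methods with universal weights

The weights of Theorem 2 require bounds on $L$, $M$ and $D$. To remove this requirement we restart the process with increasingly cautious parameters. The term $r_0$ in Lemma 2 guarantees that a restart loses at most a fixed factor in accuracy.

Fix a non-decreasing unbounded sequence $\omega_j\ge1$, and let $x^1\in\Omega$ be arbitrary. For $j=1,2,\dots$, stage $j$ occupies the rounds $2^j\le t<2^{j+1}$. In this stage we run (8), (9) with exact replies and

$$a=x^{2^j-1},\qquad\alpha=\frac1{8\omega_j},\qquad K=\omega_j^3,\qquad x^{2^j+n}=y^n\quad(0\le n<2^j).\tag{20}$$

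Every belief is a weighted empirical distribution of earlier plays. Thus (20) is a process (2) whose weights depend only on the sequence $\omega_j$.

**Theorem 4.** *Suppose that (A1)–(A3) hold and that $\Omega$ is compact with diameter $R$. If $j\ge2$ and $\omega_{j-1}\ge2\cdot10^8L^3(1+MR)$, then*

$$V(x^t)\le648L^4R^2\,\omega_j^6/t^2\qquad\text{for all }2^j\le t<2^{j+1}.\tag{21}$$

*In particular, take $\omega_j=j^{1/6}$. The resulting single array of weights has the following property. In every monotone game on compact convex sets with $C^3$ costs and positive definite own Hessians, and from every initial point, play approaches the equilibrium set and $V(x^t)=O(t^{-2}\log t)$.*

**Proof.** Conditions (16) hold in stages $j-1$ and $j$, and $|a-v_\theta|\le R$ for every prior. In the last round of stage $j-1$ the weight of the prior is at most $\omega_j^3/2^{j-1}$. Lemma 2 with $r_0=\infty$ gives

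$$r(x^{2^j-1})\le3LR\,\omega_j^3/2^{j-1}.$$

Apply Lemma 2 to stage $j$ with this number as $r_0$. In every round $t$ of that stage,

$$r(x^t)\le9L^2R\,\omega_j^3/2^{j-1}\le36L^2R\,\omega_j^3/t.$$

Now (3) gives (21).

For $\omega_j=j^{1/6}$, the hypothesis on $\omega_{j-1}$ holds for all large $j$, and $\omega_j^6\le\log_2t$. Each game in the stated class satisfies (A1)–(A3) after a scaling that does not affect play. Compactness and lower semicontinuity of $V$ give convergence to the equilibrium set. ∎

A slower sequence $\omega_j$ reduces the factor $\log t$ but delays the round from which (21) applies. A faster one does the opposite. For fixed $0<\delta<2$, the choice $\omega_j=2^{\delta j/6}$ gives $V(x^t)=O(t^{\delta-2})$ after a number of rounds polynomial in $L$ and $1+MR$.

## 5 Game problems with hidden monotonicity

Process (2) averages measures and never averages strategies, so it does not depend on coordinates. Let $Z_i$ be arbitrary sets, let $\chi_i:Z_i\to X_i$ be arbitrary surjections, and write $\chi(z)=(\chi_1(z_1),\dots,\chi_m(z_m))$. Consider the costs

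$$\hat f_i(z)=c_if_i(\chi(z))+b_i(z_{-i}),\qquad c_i>0.\tag{22}$$

The image under $\chi$ of any reply in this game is the reply (1) to the image of the belief. The gap at $z$ is at most $(\max_ic_i)V(\chi(z))$. Hence, when the underlying game $f$ satisfies their hypotheses, the gap estimates of Theorems 2 and 4 hold for (22) up to this factor, with any tie-breaking. This covers Rosen's weighted monotonicity with unknown weights, as well as many games that are neither monotone nor convex in the players' own variables.

When $\chi$ is regular, the replies can be computed by gradient descent. Sakos, Vlatakis-Gkaragkounis, Mertikopoulos and Piliouras 2023 solve hidden monotone games by a gradient method preconditioned with the Jacobians of the maps $\chi_i$. Under (A1)–(A3), neither these maps nor their Jacobians need be known.

**Theorem 5.** *Let $X_i$ and $Z_i$ be whole Euclidean spaces, and let $\hat f_i=f_i\circ\chi$, where the game $f$ satisfies (A1)–(A3). Suppose that $\chi$ is differentiable and its Jacobian $\chi'$ is $M_1$-Lipschitz, with $\sigma^2I\preceq\chi'\chi'^\top\preceq I$ for some $\sigma>0$. Let a starting point $\hat z$ satisfy $|\chi(\hat z)-v^*|\le D$ for an equilibrium $v^*$, where $D>0$.*

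*Then for $0<\varepsilon\le1/2$ a point with gap at most $\varepsilon$ in the game $\hat f$ can be found with $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ evaluations of each $\nabla_i\hat f_i$. Apart from these evaluations, the method uses only $L,M,M_1,\sigma,D$, and the implied constant depends only on these numbers.*

**Proof.** We implement Theorem 2 with $a=\chi(\hat z)$ and $y^n=\chi(z^n)$, storing only the points $\hat z$ and $z^n$. The permitted error in round $n$ is $\varepsilon_n=R\theta_n^2/K$. Suppose that the earlier rounds have met their tolerances. By Lemma 2, the support of $\pi^n$ lies within distance $2R$ of $a$.

Transfer to $a$ the mass of all plays more than $T$ rounds old. This changes $G(\pi^n,w)$ by at most $2LR(1+\alpha)^{-T}$, uniformly in $w$. For a suitable $T=O(\log(n+2))$ the change is at most $\varepsilon_n/2$.

Let $\phi(w)$ be the expectation of $\Phi(v,w)$ under the shortened belief. It is strongly convex with modulus 1 and has an $L$-Lipschitz gradient. One gradient of $\phi\circ\chi$ requires at most $T+1$ evaluations of each $\nabla_i\hat f_i$.

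Since $G(v^*,v^*)=0$, we have $|\nabla\phi(a)|\le L(2R+2D)\le3LR$. Hence $\phi(a)-\min\phi\le\frac92L^2R^2$, and $|\nabla\phi|\le3L^{3/2}R$ on the set $\{\phi\le\phi(a)\}$. Put $L_1=L+3M_1L^{3/2}R$. Whenever $\chi(z)$ lies in that set,

$$\phi(\chi(z+h))\le\phi(\chi(z))+\langle\nabla(\phi\circ\chi)(z),h\rangle+\tfrac12L_1|h|^2,$$

$$|\nabla(\phi\circ\chi)(z)|^2\ge\sigma^2|\nabla\phi(\chi(z))|^2\ge2\sigma^2\big(\phi(\chi(z))-\min\phi\big).$$

Gradient descent from $\hat z$ with step $1/L_1$ therefore multiplies the excess cost by at most $1-\sigma^2/L_1$ at each step. After a predetermined number $O(\log(n+2))$ of steps it reaches a point $z^n$ with $|\nabla\phi(y^n)|\le\varepsilon_n/2$. So (10) holds with $\xi^n=0$ and $|\zeta^n|\le\varepsilon_n$.

Round $n$ costs $O(\log^2(n+2))$ evaluations. The gap at $z^n$ is at most $V(y^n)$, and by (19) it suffices to take $O(\varepsilon^{-1/2})$ rounds. ∎

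By Theorem 3, the exponent $1/2$ is optimal for deterministic methods in high dimension, even when $\chi$ is the identity.

## 6 Game problems with coupled constraints

Private convex constraints are already covered, since they may be included in the sets $X_i$. Suppose now that the players also share affine constraints $Cv\le b$. A normalized equilibrium with multiplier $\lambda^*\ge0$ is defined by

$$-F(v^*)-C^\top\lambda^*\in N(v^*),\qquad Cv^*\le b,\qquad\langle\lambda^*,Cv^*-b\rangle=0.\tag{23}$$

On the product of $\Omega$ and the non-negative orthant introduce

$$\tilde\Phi\big((v,\lambda),(w,\lambda')\big)=\Phi(v,w)+\langle\lambda,Cw\rangle+\tfrac12|\lambda'-\lambda|^2-\langle\lambda',Cv-b\rangle.$$

In a reply for $\tilde\Phi$, each player minimizes his expected cost plus the expected charge for the resources he uses. The new price is the positive part of the expectation of $\lambda+Cv-b$.

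**Corollary.** *Suppose that (A1)–(A3) hold and that (23) has a solution. Apply the method of Theorem 2 to $\tilde\Phi$, with $L+\|C\|$ in place of $L$. Then the sequence $(y^n,\lambda^n)$ is bounded, all its cluster points solve (23), and*

$$|(Cy^n-b)_+|=O(1/n),\qquad\sup_{w\in\Omega,\ Cw\le b}\big[\Phi(y^n,y^n)-\Phi(y^n,w)\big]\le O(1/n).$$

**Proof.** The operator of $\tilde\Phi$ is $(F(v)+C^\top\lambda,\ b-Cv)$. It is monotone, and its equilibria are the solutions of (23). Conditions (A2) and (A3) hold with constants $L+\|C\|$ and $M$. Theorem 2 gives boundedness, the assertion on cluster points, and residuals $r_n=O(1/n)$.

The price component of the residual gives $|(Cy^n-b)_+|\le r_n$ and $|\langle\lambda^n,b-Cy^n\rangle|\le|\lambda^n|r_n$. For $w\in\Omega$ with $Cw\le b$, the strategy component and the argument for (3) give

$$\Phi(y^n,y^n)-\Phi(y^n,w)\le\tfrac12r_n^2+\langle\lambda^n,Cw-Cy^n\rangle\le\tfrac12r_n^2+|\lambda^n|r_n.\qquad∎$$
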